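# Determining the Parameters of the Real, Doubly Correlated Algebraic Wishart Model from Few Data Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** The algebraic generalization of the doubly correlated Wishart model describes heavy-tailed real $K\times N$ data matrices by two scale matrices and a tail exponent $\nu$. We determine how well these parameters can be found from $n$ independent data matrices, where $2\le K\le N$. We assume neither finite moments nor any structure or conditioning of the scale matrices. For $\nu$ in a fixed compact interval, one data matrix is useless for estimating $\nu$, whereas any $n\ge2$ give the minimax squared error $(2+o(1))/(n\log K)$ as $K\to\infty$, the same as if the scale matrices were known. For every fixed $\nu>0$, the maximum likelihood estimate of the scale matrices exists and is unique, almost surely, exactly when the Gaussian one does. For $\nu$ bounded away from zero and $n$ above a constant multiple of $N/K$, we find its error in operator norm up to constant factors and show that no estimator does better.

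*Keywords:* random matrix theory, statistical inference, algebraic heavy tails, matrix-variate $t$ distribution

## 1. Introduction

The doubly correlated Wishart model describes data matrices in which both the rows and the columns are correlated. Many data sets, notably financial ones, have heavier tails than this Gaussian model allows. Guhr and Schell [1, 2], extending Refs. [3, 4], therefore replaced the Gaussian by a power of a determinant. The resulting law is known in statistics as the matrix-variate $t$ distribution [5, 6]. It depends on a $K\times K$ matrix $\Sigma$, an $N\times N$ matrix $\Xi$ and a tail exponent $\nu$.

The first two matrix moments were calculated in Ref. [1] in order to fix these parameters from data. This route has two limitations. The two moments exist only for $\nu>2$ and $\nu>4$, respectively. Moreover, if $\Xi$ is nearly of rank one, the sample covariance matrix of $n$ data matrices is nearly of rank at most $n$, so it cannot approximate $\Sigma$ unless $n\ge K$. Here we ask how many data matrices are really needed, and which accuracy they allow.

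For Gaussian data much is known. Following Drton, Kuriki and Hoff [7], Derksen and Makam [8] found the exact sample sizes for which the maximum likelihood estimate exists and is unique. Franks, Oliveira, Ramachandran and Walter [9] bounded its error up to logarithms, and He and Cheng [10] obtained bounds without logarithms. For the determinantal distribution there are fitting algorithms [11], and there is a theory of the related Cauchy-type families on Grassmannians [12, 13]. Existence results for heavy tails [14, 15, 16] and consistent estimators of the tail exponent [17] are available for vector data and for densities that depend on a trace. We know of no sharp results on sample size or error for the determinantal model with both scale matrices unknown.

We obtain three such results, for independent data matrices and $2\le K\le N$.

1. Let $\nu$ lie in a fixed compact interval. One data matrix does not help to estimate $\nu$. For every $n\ge2$, an explicit ratio of minors has the optimal mean squared error $(2+o(1))/(n\log K)$ as $K\to\infty$. Thus two matrices determine the tail exponent, however ill-conditioned $\Sigma$ and $\Xi$ are (Theorem 1).
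2. For every fixed $\nu>0$, the sample sizes at which the likelihood is bounded, has a maximum, or has a unique maximum are those of the Gaussian model. The normalizability bound on the exponent is exactly what makes this true (Theorem 2).
3. For $\nu\ge\nu_0>0$ and $n\ge C(\nu_0)N/K$, maximum likelihood recovers $\Sigma$ and $\Xi$, up to scalar factors, with relative operator norm errors of order $\sqrt{K/(n\min\{N,K+\nu\})}$ and $\sqrt{N/(nK)}$. Both are optimal. If $\nu$ is unknown and lies in a fixed compact interval, it may be replaced by its estimate (Theorem 3).

Several tools are borrowed. Geodesic convexity of such likelihoods appears in Refs. [12, 13, 18], and subspace conditions for existence go back to Kent and Tyler [14]. The plan of Sec. 5.3, namely to constrain the estimator, show that it is Lipschitz and then use invariance, is that of He and Cheng [10]. The Appendix adapts a moment argument of Pisier [19]. That the exponent of a Cauchy-type ensemble with known scale can be read from one infinite matrix is familiar from Borodin and Olshanski [20]. The new ingredients are the statistic of Sec. 3, the rank count of Sec. 4, and the concentration and curvature estimates of Sec. 5, which hold uniformly from very heavy tails to the Gaussian limit.

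Section 2 sets up the model and the likelihood. Sections 3, 4 and 5 treat the tail exponent, the existence of the estimate and its accuracy, each ending with the theorem it proves. Section 6 contains conclusions, and two norm estimates are left to the Appendix.

## 2. Determinantal Distribution and Likelihood

Section 2.1 fixes the notation and recalls a representation by independent variables. Section 2.2 expresses the likelihood through orthogonal projections.

### 2.1. Determinantal Distribution

Throughout, $2\le K\le N$. The case $K>N$ follows by transposition. The real $K\times N$ matrices $X_1,\dots,X_n$ are independent with density

$$
w(X|\Sigma,\Xi,\nu)=\frac{\pi^{-KN/2}}{\det^{N/2}\Sigma\,\det^{K/2}\Xi}\prod_{j=1}^K\frac{\Gamma(\frac{\nu+N+j-1}{2})}{\Gamma(\frac{\nu+j-1}{2})}\;{\det}^{-L}\!\left(1+\Sigma^{-1}X\Xi^{-1}X^T\right), \tag{1}
$$

where $\Sigma$ and $\Xi$ are positive definite and $\nu=2L-K-N+1$. The density is normalizable exactly for $\nu>0$, and each entry of $X$ is a scaled Student variable with $\nu$ degrees of freedom. The parameter $M$ of Ref. [1] is absorbed in $\Sigma$. The pairs $(\Sigma,\Xi)$ and $(c\Sigma,\Xi/c)$ give the same law, and uniqueness is always meant up to this rescaling.

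We abbreviate

$$
m=\nu+K-1,\quad D=2L=m+N,\quad N_*=\frac{mN}{D},\quad \lambda_1=\frac mD,\quad \lambda_2=\frac KD. \tag{2}
$$

Since $m\ge K/2$, we have $N_*\ge\frac12\min\{m,N\}\ge K/4$. Also $N_*\le\min\{m,N\}$. The operator norm is $\|\cdot\|$, the Frobenius norm is $\|\cdot\|_F$, and $M_{[k]}$ is the leading $k\times k$ block of a matrix $M$. A bar denotes the average over $i=1,\dots,n$. The letters $c,C$ denote positive constants that may change from line to line.

For any factorizations $\Sigma=aa^T$ and $\Xi=bb^T$, we have in distribution [5, 6]

$$
X=aZb^T,\qquad Z=T^{-1}G. \tag{3}
$$

Here $G$ is a $K\times N$ standard Gaussian matrix. The matrix $T$ is independent of $G$ and lower triangular with independent entries, $T_{jj}\sim\chi_{\nu+j-1}$ and $T_{jk}\sim\mathcal N(0,1)$ for $j>k$. The matrix $W=T^TT$ has the standard Wishart law with $m$ degrees of freedom. The law of $Z$ is invariant under left and right orthogonal transformations.

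### 2.2. Likelihood and Geodesic Convexity

Put $S=S_1\oplus S_2=\Sigma\oplus\Xi^{-1}$ and $R_i=[1,X_i]$. Up to an additive constant, minus the log-likelihood is $nD/2$ times

$$
F(S)=\frac1n\sum_i\log\det(R_iSR_i^T)-\lambda_1\log\det S_1-\lambda_2\log\det S_2 . \tag{4}
$$

As $K\lambda_1+N\lambda_2=K$, we have $F(cS)=F(S)$, and we may impose $\det S_2=1$.

Let $P_i$ be the orthogonal projection in $\mathbb R^{K+N}$ onto the row space of $R_i$. Up to a constant, $F=F_P$ depends only on $P=(P_1,\dots,P_n)$, and in this form it makes sense for arbitrary projections of rank $K$. For invertible $g=g_1\oplus g_2$, let $P_i^g$ project onto $g\operatorname{ran}P_i$. For any $H=H_1\oplus H_2$, symmetric or not, define

$$
Q_P(H)=\frac1n\sum_i\|(1-P_i)HP_i\|_F^2 .
$$

Geodesics are the curves $S(s)=g(s)^Tg(s)$ with $g(s)=e^{sH/2}g$ and $H$ symmetric. With $\Lambda=\lambda_11_K\oplus\lambda_21_N$, differentiation gives

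$$
\frac{d}{ds}F(S(s))=\operatorname{tr}H\big(\overline{P^{g(s)}}-\Lambda\big),\qquad \frac{d^2}{ds^2}F(S(s))=Q_{P^{g(s)}}(H)\ge0 . \tag{5}
$$

Hence $F$ is convex along geodesics, and every critical point is a global minimum.

For single projections $P,P'$ of rank $K$ and any matrix $M$,

$$
(1-P'^g)\,gMg^{-1}P^g=(1-P'^g)\,g\,(1-P')MP\,g^{-1}P^g .
$$

We use this with $P'=P$ and $M=H$. We also use it with $M=1$, noting that $\|P-P'\|_F^2=2\|(1-P')P\|_F^2$. With $k(g)=\|g\|\|g^{-1}\|$ we obtain

$$
Q_{P^g}(gHg^{-1})\le k(g)^2Q_P(H),\qquad \|P_i^g-P_i'^g\|_F\le k(g)\|P_i-P_i'\|_F . \tag{6}
$$

Applied to $g^{-1}$, the first inequality also gives the reverse bound.

## 3. Tail Exponent

In Sec. 3.1 we construct a statistic whose law does not involve $\Sigma$ or $\Xi$. Its variance is found in Sec. 3.2, lower bounds follow in Sec. 3.3, and Sec. 3.4 states the result. We fix $I=[\nu_0,\nu_1]$ with $0<\nu_0<\nu_1<\infty$. Constants in this section depend only on $I$.

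### 3.1. Decoupling of the Scale Matrices

For $n\ge2$, put $X_{n+1}=X_1$ and define

$$
\tau=\frac1{nK}\sum_{i=1}^n\sum_{k=1}^K t_k(X_i,X_{i+1}),\qquad t_k(X,X')=\log\frac{\det^2(X+X')_{[k]}}{|\det X_{[k]}\det X'_{[k]}|}. \tag{7}
$$

Choose $a$ and $b$ in Eq. (3) lower triangular. Then $X_{[k]}=a_{[k]}Z_{[k]}b_{[k]}^T$, so $a$ and $b$ cancel in $t_k$.

The matrix $W_k=T_{[k]}^TT_{[k]}$ is Wishart with $\nu+k-1$ degrees of freedom, and $W_k^{-1}=(W^{-1})_{[k]}$. Primes refer to the second data matrix. Given $T$ and $T'$, the columns of $Z+Z'$ are independent Gaussian vectors with covariance $W^{-1}+W'^{-1}$. Thus $Z+Z'=\Theta G''$, where $\Theta$ is the lower triangular Cholesky factor of this covariance and $G''$ is standard Gaussian. We have

$$
{\det}^2\Theta_{[k]}=\frac{\det(W_k+W_k')}{\det W_k\det W_k'} .
$$

With $\gamma_k=\log\det^2G_{[k]}$, it follows that

$$
t_k=\log\det(W_k+W_k')-\tfrac12\log\det W_k-\tfrac12\log\det W_k'+\gamma_k''-\tfrac12\gamma_k-\tfrac12\gamma_k' . \tag{8}
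$$

The sum $W_k+W_k'$ is again Wishart. Its determinant is a product of independent $\chi^2$ variables with $2\nu+k+j-2$ degrees of freedom, $j=1,\dots,k$. The variable $\log\chi_r^2$ has mean $\log2+\psi(r/2)$ and variance $\psi'(r/2)$, where $\psi$ is the digamma function. Therefore

$$
\mathbb E\tau=\mu(\nu):=\frac1K\sum_{k=1}^K\sum_{j=1}^k\left[\psi\Big(\nu+\frac{k+j-2}2\Big)-\psi\Big(\frac{\nu+j-1}2\Big)\right]. \tag{9}
$$

Every summand is strictly decreasing in $\nu$, because $\psi'$ decreases and the duplication formula gives $\psi'(x)<\frac12\psi'(x/2)$. From $\psi'(x)=1/x+O(x^{-2})$ we obtain, uniformly on $I$,

$$
-\mu'(\nu)=\log K+O(1),\qquad -\mu'(\nu)\ge c\log K. \tag{10}
$$

We define $\hat\nu$ as the point of $I$ at which $\mu$ is closest to $\tau$.

### 3.2. Variance

Each $\gamma_k$ has a variance of order $\log k$. The average over $k$ removes this noise, as we now show.

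Let $k\le l$, let $G_0$ be the leading $k\times l$ block of $G$, and put $h=\log\det G_0G_0^T$. By Gram–Schmidt, $\gamma_l-h$ is independent of $G_0$. The difference $\gamma_k-h$ depends only on the row space of $G_0$ and is therefore independent of $h$. Hence

$$
\operatorname{cov}(\gamma_k,\gamma_l)=\operatorname{var}h=\sum_{j=l-k+1}^{l}\psi'(j/2)\le C\sum_{j=l-k+1}^l\frac1j .
$$

The sum of the right-hand side over $k\le l$ equals $Cl$, so $K^{-1}\sum_k\gamma_k$ has variance at most $C$. Furthermore,

$$
\operatorname{var}\log\det(W_k+W_k')\le k\,\psi'\big(\nu+(k-1)/2\big)\le C .
$$

Equation (8) thus gives $\tau=\bar\xi-\bar Y$. Here $\xi_i$ has bounded variance and depends only on the variables belonging to $X_i$ and $X_{i+1}$, so that $\operatorname{var}\bar\xi\le C/n$. The $Y_i$ are independent copies of

$$
Y=\frac1K\sum_k\log\det W_k=\sum_{j=1}^K\Big(1-\frac{j-1}K\Big)\log T_{jj}^2,
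$$

which has variance $2\log K+O(1)$. We conclude that

$$
n\operatorname{var}\tau=2\log K+O(\sqrt{\log K}),\qquad \mathbb E(\hat\nu-\nu)^2\le\frac{\operatorname{var}\tau}{\min_I\mu'^2}. \tag{11}
$$

### 3.3. Lower Bounds

If $\Sigma$ and $\Xi$ in Eq. (1) are known, the family is exponential in $\nu$. The Fisher information of one matrix is

$$
\mathcal I(\nu)=\frac14\sum_{j=1}^K\left[\psi'\Big(\frac{\nu+j-1}2\Big)-\psi'\Big(\frac{\nu+N+j-1}2\Big)\right]\le\frac12\log K+C .
$$

By the van Trees inequality [21], every estimator has maximal mean squared error on $I$ at least

$$
\Big(n\sup_I\mathcal I+\frac{4\pi^2}{(\nu_1-\nu_0)^2}\Big)^{-1}\ge\frac{2}{n(\log K+C)} . \tag{12}
$$

Now let $n=1$, with $\Sigma$ and $\Xi$ unknown. We argue as in the Hunt–Stein theorem. The group $\mathcal T$ of pairs $g=(a,b)$ of invertible lower triangular matrices acts by $gX=aXb^T$. By LU decomposition, almost every $Z$ equals $\ell(Z)E$, where $E=[1_K,0]$ and $\ell(Z)\in\mathcal T$ is measurable.

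The group $\mathcal T$ is solvable, hence amenable. By Reiter's condition [22], there are probability measures $\pi_r$ on $\mathcal T$ whose total variation distance from any fixed right translate tends to zero as $r\to\infty$. Draw $g$ from $\pi_r$, which defines a prior on $(\Sigma,\Xi)$. By dominated convergence, the distance between the laws of $X=g\ell(Z)E$ and $gE$ tends to zero, whatever $\nu$ is.

The mixtures for $\nu_0$ and $\nu_1$ therefore become indistinguishable. We may assume that an estimator takes values in $I$. Since $(x-\nu_0)^2+(x-\nu_1)^2\ge(\nu_1-\nu_0)^2/2$, its maximal mean squared error is at least $(\nu_1-\nu_0)^2/4$. The midpoint of $I$ attains this value without using the data.

### 3.4. Result

Equations (10)–(12) and the last paragraph prove the following.

**Theorem 1.** *Let $\mathcal R_n=\inf_{\tilde\nu}\sup\mathbb E(\tilde\nu-\nu)^2$, where the infimum is over all estimators and the supremum is over $\nu\in I$ and all positive definite $\Sigma,\Xi$. Then*

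$$
\mathcal R_1=\frac{(\nu_1-\nu_0)^2}{4},\qquad \mathcal R_n=\frac{2+O((\log K)^{-1/2})}{n\log K}\quad(n\ge2),
$$

*the latter as $K\to\infty$, uniformly in $n\ge2$ and $N\ge K$. The estimator $\hat\nu$ attains this asymptotic value, and knowledge of $\Sigma$ and $\Xi$ in Eq. (1) does not lower it. The law of $\hat\nu$ does not depend on $\Sigma$ or $\Xi$, and $\mathbb E(\hat\nu-\nu)^2\le C/(n\log K)$ for all $K\ge2$, $n\ge2$ and $\nu\in I$.*

## 4. Existence of the Maximum Likelihood Estimate

Section 4.1 reduces existence and uniqueness to a condition on ranks. It is examined in two complementary ranges of $n$ in Secs. 4.2 and 4.3, and the result is given in Sec. 4.4. We write $J=K+N-1$, so that normalizability means $D>J$.

We use the following theorem of Derksen and Makam [8, Theorem 1.2]. Put $\Delta=K^2+N^2-nKN$ and $d=\gcd(K,N)$. If $\Delta<0$, the Gaussian likelihood almost surely has a unique maximum. If $\Delta\in\{0,d^2\}$, it almost surely has a maximum, which is almost surely unique if and only if $d=1$. In all other cases it is unbounded.

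### 4.1. Reduction to a Rank Condition

For subspaces $U\subset\mathbb R^K$ and $V\subset\mathbb R^N$ of dimensions $u$ and $v$, put

$$
\delta(U,V)=Nu-Kv,\qquad r_i=\operatorname{rank}\big(X_i^T:U\to\mathbb R^N/V\big).
$$

A pair is *proper* if it is neither $(0,0)$ nor $(\mathbb R^K,\mathbb R^N)$. We claim that $F$ has a unique minimum if

$$
D\bar r>\delta(U,V)\quad\text{for all proper pairs.} \tag{13}
$$

Let $H$ be symmetric, with extreme eigenvalues $h_-$ and $h_+$. Let $U_x\oplus V_x$ be the span of its eigenvectors with eigenvalue at most $x$. The row space of $R_i$ meets $U_x\oplus V_x$ in dimension $u_x-r_i$. Apply the Cauchy–Binet formula in an eigenbasis of $H$. The leading term as $s\to\infty$ comes from choosing columns greedily in order of decreasing eigenvalue, and so

$$
\lim_{s\to\infty}\frac1s\log\det(R_ie^{sH}R_i^T)=Kh_-+\int_{h_-}^{h_+}(K-u_x+r_i)\,dx .
$$

Similarly, $\operatorname{tr}\Lambda H=Kh_-+\int_{h_-}^{h_+}(K-\lambda_1u_x-\lambda_2v_x)\,dx$. Subtraction gives

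$$
\lim_{s\to\infty}\frac{F(e^{sH})}{s}=\int_{h_-}^{h_+}\Big(\bar r(U_x,V_x)-\frac{\delta(U_x,V_x)}D\Big)dx . \tag{14}
$$

Under condition (13), this is positive for every non-scalar $H$. The closed, star-shaped set $\{H:\operatorname{tr}H_2=0,\ F(e^H)\le F(1)\}$ then contains no ray and is compact. Hence a minimum exists.

If there were two minima, $F$ would be constant between them and, by analyticity, on the whole geodesic. This contradicts Eq. (14) after a change of bases, which preserves condition (13). The claim is proved.

The argument uses the weights only through $K\lambda_1+N\lambda_2=K$. It therefore applies, with the same $\lambda_1,\lambda_2$ and $\delta$, to data of any format $K'\times N'$ with $K'/N'=K/N$.

### 4.2. Many Data Matrices

Let $nK\ge K+N+1$. Then $n\ge3$ and $\Delta<0$. We show that condition (13) holds outside a null set that does not depend on $\nu$.

Suppose that a proper pair violates it, and put $w=N-v$. Then $\bar r\le r_*:=\delta/J$. Moreover $r_*\le\min\{u,w\}$, since $\delta\le Nu$ and $\delta\le Kw$.

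For fixed $(U,V)$, prescribing the ranks $r_i$ has codimension $\sum_i(u-r_i)(w-r_i)$. The function $(u-r)(w-r)$ is convex and decreasing on $[0,\min\{u,w\}]$, so this codimension is at least $n(u-r_*)(w-r_*)$. The pairs form a manifold of dimension $u(K-u)+v(N-v)$, and there are finitely many choices of dimensions and ranks. It thus suffices to prove

$$
n(u-r_*)(w-r_*)>u(K-u)+v(N-v). \tag{15}
$$

Put $\alpha=u/K$ and $\beta=v/N$. Then

$$
J(u-r_*)=K\big[(K-1)\alpha+N\beta\big],\qquad J(w-r_*)=N\big[(N-1)(1-\beta)+K(1-\alpha)\big].
$$

Multiplying out, we find

$$
\frac{J^2(u-r_*)(w-r_*)}{KN}=J(K-1)\alpha(1-\alpha)+J(N-1)\beta(1-\beta)+(K-1)(N-1)(\alpha-\beta)^2+J\beta(1-\alpha).
$$

The last two terms have a positive sum for every proper pair. The right-hand side of (15) equals $K^2\alpha(1-\alpha)+N^2\beta(1-\beta)$. So (15) follows from

$$
nN(K-1)\ge JK\qquad\text{and}\qquad nK(N-1)\ge JN .
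$$

The first inequality holds because $n\ge3$ and $N(2K-3)\ge K(K-1)$. For $N=K$, the second is the same as the first. For $N>K$, it follows from $nK\ge J+2$ and $2(N-1)\ge J$.

In this range, therefore, both the algebraic and the Gaussian likelihood almost surely have a unique maximum.

### 4.3. Few Data Matrices

Let $nK\le K+N$. The Gaussian counterpart of $DF$ is the geodesically convex function

$$
F_G(S)=\frac1n\sum_i\operatorname{tr}S_1^{-1}X_iS_2X_i^T+N\log\det S_1-K\log\det S_2 .
$$

The inequality $\log\det(1+M)\le\operatorname{tr}M$ gives $DF(S_1\oplus S_2/D)\le F_G(S)+KN\log D$. If the Gaussian likelihood is unbounded, so is the algebraic one.

Otherwise $F_G$ almost surely has a minimum. After a change of bases it lies at $S=1$, which means

$$
\sum_iX_iX_i^T=nN\,1_K,\qquad\sum_iX_i^TX_i=nK\,1_N .
$$

Call a pair *closed* if all its $r_i$ vanish. Let $\Pi_U,\Pi_V$ be the orthogonal projections. For a closed pair,

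$$
nNu=\sum_i\|\Pi_VX_i^T\Pi_U\|_F^2\le\sum_i\|\Pi_VX_i^T\|_F^2=nKv .
$$

Thus $\delta\le0$, and equality implies that $(U^\perp,V^\perp)$ is closed too. By repeated splitting, the data become an orthogonal direct sum of blocks $(U_a,V_a)$ with $\delta(U_a,V_a)=0$. Within each block, all proper closed pairs have $\delta<0$.

We show that each block satisfies condition (13). Suppose that a proper pair in a block has $D\bar r\le\delta(U,V)$. It cannot be closed, so $\bar r>0$ and $U\neq0$. With $V'=V+\sum_iX_i^TU$, the pair $(U,V')$ is closed, and

$$
0\ge\delta(U,V')\ge\delta(U,V)-nK\bar r\ge(D-nK)\bar r . \tag{16}
$$

If $nK\le J$, the right-hand side is positive, a contradiction.

If $nK=K+N$, the right-hand side exceeds $-\bar r\ge-K$. In this case $N=(n-1)K$, so both middle terms of (16) are multiples of $K$ and must vanish. Hence $(U,V')=(U_a,V_a)$ and $\sum_ir_i=\dim(V_a/V)$. The space $V_a/V$ is then the direct sum of the images of the $X_i^TU_a$. If we omit an index with $r_i>0$, the row spaces of the remaining $n-1$ data matrices fail to span $\mathbb R^N$. Since $N=(n-1)K$, this is a null event.

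Each block therefore has a minimizer. By Eq. (5), the direct sum of these minimizers is a critical point of $F$, hence a minimum.

If there are several blocks, rescaling one of them changes neither $F$ nor $F_G$, and neither minimum is unique. If there is only one block, the minimum of $F$ is unique by Sec. 4.1. So is that of $F_G$. Indeed, its Hessian at $S=1$ is $n^{-1}\sum_i\|H_1X_i-X_iH_2\|_F^2$. If this vanishes, the eigenspaces of $H$ are closed pairs whose values of $\delta$ sum to zero. Each value is then zero, which forces $H$ to be scalar.

### 4.4. Result

**Theorem 2.** *For Lebesgue almost all $(X_1,\dots,X_n)$ and every $\nu>0$, the likelihood (1), as a function of $(\Sigma,\Xi)$, is bounded, has a maximum, or has a unique maximum if and only if the Gaussian likelihood has the same property. Explicitly, with $\Delta=K^2+N^2-nKN$ and $d=\gcd(K,N)$:*

- *if $\Delta<0$, there is almost surely a unique maximum;*
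- *if $\Delta\in\{0,d^2\}$, there is almost surely a maximum, and it is almost surely unique if and only if $d=1$;*
- *otherwise the likelihood is unbounded.*

The bound $D>J$ is sharp for this statement. Take $n\ge3$ and $N=(n-1)K+1$, so that $\Delta<0$ and $J=nK$. For generic data, the pair $U=\mathbb R^K$, $V=\sum_{i<n}X_i^T\mathbb R^K$ has $\bar r=1/n$ and $\delta=K$. By Eq. (14), the function (4) is unbounded below as soon as $D<J$.

## 5. Accuracy of the Scale Matrices

Although $X$ has heavy tails, the projections $P_i$ are strongly concentrated, as shown in Sec. 5.1. Section 5.2 bounds the Hessian from below, and Sec. 5.3 locates the minimum. A matching lower bound is derived in Sec. 5.4, and the results are collected in Sec. 5.5.

We assume $\nu\ge\nu_0>0$, and constants depend only on $\nu_0$. The error is measured by

$$
\rho(\tilde\Sigma,\Sigma)=\log\frac{\lambda_{\max}(\Sigma^{-1}\tilde\Sigma)}{\lambda_{\min}(\Sigma^{-1}\tilde\Sigma)},
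$$

which is a metric on positive definite matrices modulo scalars. This metric is invariant and the estimator is equivariant under changes of bases. We may therefore take $\Sigma=1$ and $\Xi=1$, so that $X_i=Z_i$. We put

$$
d_1=K,\quad d_2=N,\quad \kappa_1=\lambda_1(1-\lambda_1)=\frac{N_*}D,\quad\kappa_2=\frac KD\le4\kappa_1,
$$

$$
|H|_\kappa^2=\kappa_1\|H_1\|_F^2+\kappa_2\|H_2\|_F^2 .
$$

### 5.1. Concentration of the Projections

We first show that every function $f(P_1,\dots,P_n)$ that is $\ell$-Lipschitz for the distance $(\sum_i\|P_i-P_i'\|_F^2)^{1/2}$ satisfies

$$
\mathbb P(|f-\mathbb Ef|\ge x)\le2\exp(-cDx^2/\ell^2). \tag{17}
$$

The entries of $R=[T,G]$ are independent, and each obeys a logarithmic Sobolev inequality with constant $C$. For Gaussian entries and for $\chi_r$ with $r\ge1$, this is the Bakry–Émery criterion [23]. (Ref. [24] uses the triangular decomposition in a similar way for the Wishart law.)

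For $\nu_0\le r<1$, let $p$ be the density and $\bar p$ the tail function of $\chi_r$. The increasing map from a Gaussian to $\chi_r$ has, at the point with image $x$, a derivative at most $C\bar p(x)\sqrt{\log(2/\bar p(x))}/p(x)$. This is bounded, since $p\ge c$ on $(0,1]$ and $ce^{-Cx^2}\le\bar p(x)\le p(x)/x$ for $x\ge1$. The map is thus Lipschitz and transfers the Gaussian inequality to $\chi_r$.

Now let $f$ be a smooth function of one projection, and let $\tilde f(R)$ be its value at the row space of $R$. Write

$$
R=aR_0,\qquad R_0=(1+ZZ^T)^{-1/2}[1,Z],\qquad a=T(1+ZZ^T)^{1/2}.
$$

The function $\tilde f$ is invariant under left multiplication, so $\nabla\tilde f(R)=a^{-T}\nabla\tilde f(R_0)$. The rows of $R_0$ are orthonormal, so $\|\nabla\tilde f(R_0)\|_F^2\le2|\nabla f|^2$.

Given $Z$, the matrix $W$ has density proportional to $\det^{(D-K-1)/2}W\,e^{-\operatorname{tr}W(1+ZZ^T)/2}$. Hence $a^Ta$ is independent of $Z$ and is standard Wishart with $D$ degrees of freedom. Its inverse has mean $(D-K-1)^{-1}1_K$, and $D-K-1=N+\nu-2\ge cD$. The logarithmic Sobolev inequality for $R$ now gives

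$$
\operatorname{Ent}(f^2)\le C\,\mathbb E\|\nabla\tilde f(R)\|_F^2\le\frac CD\,\mathbb E|\nabla f|^2 .
$$

Tensorization and Herbst's argument [23] yield Eq. (17).

We next need the means of some blocks of a single projection. Write $Z=(ZZ^T)^{1/2}V$, where $V$ is uniformly distributed among $K\times N$ matrices with orthonormal rows and is independent of $ZZ^T$. Then

$$
P_{11}=(1+ZZ^T)^{-1},\qquad P_{12}=(P_{11}-P_{11}^2)^{1/2}V,\qquad P_{22}=V^T(1-P_{11})V . \tag{18}
$$

The matrix $\beta=P_{11}$ has the matrix beta law with parameters $m/2$ and $N/2$, and so do its leading blocks [6]. Therefore

$$
\mathbb E\beta_{11}=\frac mD,\qquad \mathbb E\beta_{11}^2=\frac{m(m+2)}{D(D+2)},\qquad\mathbb E\det\beta_{[2]}=\frac{m(m-1)}{D(D-1)} .
$$

By invariance, $\mathbb E\beta_{ab}\beta_{cd}=x\delta_{ab}\delta_{cd}+y(\delta_{ac}\delta_{bd}+\delta_{ad}\delta_{bc})$, and the last two moments equal $x+2y$ and $x-y$. Solving for $x$ and $y$, we obtain

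$$
\mathbb EP_{jj}=\lambda_j,\qquad\mathbb EP_{12}P_{21}=\omega,\qquad\mathbb EP_{21}P_{12}=\frac KN\omega,\qquad\omega=\frac{mN(D-K)}{D(D-1)(D+2)}, \tag{19}
$$

where unit matrices are suppressed. Note that $\kappa_1/5\le\omega\le\kappa_1$.

Let $M$ be the sample average of one of the blocks $P_{jj}$, $1-P_{jj}$, $P_{12}P_{21}$ or $P_{21}P_{12}$. Let $d_j$ be its size and $b$ its mean. For a unit vector $y$, the function $(y^TMy)^{1/2}$ is $n^{-1/2}$-Lipschitz, because $y^TMy$ is the average of the squared norms of affine functions of the $P_i$. By Eq. (17), its mean is within $C/\sqrt{nD}$ of $\sqrt b$. We apply Eq. (17) on a $1/4$-net of the sphere with at most $9^{d_j}$ points. For $t\ge1$ we get, with probability at least $1-2e^{-t}$,

$$
\|M-b\|\le C\big(\sqrt{b\theta}+\theta\big),\qquad\theta=\frac{d_j+t}{nD}. \tag{20}
$$

For $\overline{P_{11}}$ we may replace $b$ by $\kappa_1$ on the right, since $\min\{\lambda_1,1-\lambda_1\}\le2\kappa_1$. Taking $n=1$ and integrating over $t$, we also find

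$$
\mathbb E\|P_{12}\|^4\le C\kappa_1^2 . \tag{21}
$$

### 5.2. Lower Bound on the Hessian

Put $\eta=\sqrt{N/(nK)}$. We prove that there is a $c_0>0$ such that, for $\eta$ below a small constant, the event

$$
\mathcal G=\big\{Q_P(H)\ge c_0|H|_\kappa^2\ \text{ for all }H\text{ with }\operatorname{tr}H_2=0\big\}
$$

satisfies

$$
\mathbb P(\mathcal G^c)\le Ce^{-cnK}. \tag{22}
$$

Here $H$ need not be symmetric. Write $A=H_1$ and $B=H_2$. Expanding the norm gives

$$
Q_P(H)=q_1(A)+q_2(B)-2\operatorname{tr}A^T\,\overline{P_{12}BP_{21}},
$$

$$
q_j(M)=\operatorname{tr}M^TM\overline{P_{jj}}-\overline{\operatorname{tr}M^TP_{jj}MP_{jj}} .
$$

We use $2\operatorname{tr}A^TP_{11}AP_{11}\le\operatorname{tr}(A^TA+AA^T)P_{11}^2$, the identity $P_{11}-P_{11}^2=P_{12}P_{21}$, and the fact that $A^TA-AA^T$ is traceless. These give the first of the following bounds, and the second is analogous:

$$
\begin{aligned}
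q_1(A)&\ge\big(\lambda_{\min}(\overline{P_{12}P_{21}})-\|\overline{P_{11}}-\lambda_1\|\big)\|A\|_F^2,\\
q_2(B)&\ge\big(\lambda_{\min}(\overline{P_{21}P_{12}})-\|\overline{P_{22}}-\lambda_2\|\big)\|B\|_F^2 .
\end{aligned}
$$

Equation (18) gives a further bound, which is needed when $m$ is much smaller than $N$:

$$
q_2(B)\ge\lambda_{\min}(\overline{P_{22}})\|B\|_F^2-\overline{\|VBV^T\|_F^2}.
$$

Now apply Eqs. (19) and (20) with a large constant $t$. Apply also Eq. (21), Markov's inequality and the bounds (A.1) and (A.2) of the Appendix, the former conditionally on the blocks $P_{11}$. With probability at least $1/2$, the following hold for all $A$ and all traceless $B$:

$$
\begin{aligned}
q_1(A)&\ge(1/5-C\eta)\,\kappa_1\|A\|_F^2,\\
q_2(B)&\ge\big(m/(5D)-C\eta\big)\,\kappa_2\|B\|_F^2,\\
q_2(B)&\ge\Big((1-C\eta)\kappa_2-C\frac KN\Big(\frac KN+\eta\Big)\Big)\|B\|_F^2,\\
\|\overline{P_{12}BP_{21}}\|_F&\le C\kappa_1n^{-1/2}\|B\|_F\le C\eta\sqrt{\kappa_1\kappa_2}\,\|B\|_F .
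\end{aligned}
$$

Fix a small constant $\varepsilon$. If $m\le\varepsilon N$, then $K/N\le2\varepsilon$ and $K/N\le2\kappa_2$, so the third line gives $q_2(B)\ge\frac12\kappa_2\|B\|_F^2$ for small $\eta$. If $m>\varepsilon N$, the second line gives $q_2(B)\ge c\kappa_2\|B\|_F^2$ for small $\eta$. In both cases the mixed term is negligible. Hence

$$
f(P)=\min\big\{Q_P(H)^{1/2}:\ |H|_\kappa=1,\ \operatorname{tr}H_2=0\big\}
$$

has a median of at least $2\sqrt{c_0}$, for a suitable $c_0$.

Finally, $|H|_\kappa=1$ implies $\|H\|\le2/\sqrt{\kappa_2}$, so $f$ is $4/\sqrt{n\kappa_2}$-Lipschitz. Equation (17) gives Eq. (22).

### 5.3. Localization of the Minimum

Let $t\ge1$ and $nK\ge C_0(N+t)$ with $C_0$ large. Put

$$
\epsilon_1=\sqrt{\frac{K+t}{nN_*}},\qquad\epsilon_2=\sqrt{\frac{N+t}{nK}},\qquad\text{so that }\epsilon_1\le2\epsilon_2 .
$$

We first minimize $F$ over the compact set

$$
\mathcal B=\{S:\ e^{-1}\le S\le e,\ \det S_2=1\}.
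$$

This set is geodesically convex, by monotonicity of the weighted matrix geometric mean.

**Strong convexity.** Join $S,S'\in\mathcal B$ by the geodesic $S(s)$, $0\le s\le1$, with $g=S^{1/2}$ and $H=\log(g^{-1}S'g^{-1})$. Then $\|H\|\le2$, $\operatorname{tr}H_2=0$ and $k(g(s))\le e$. Also $\|S_j-S_j'\|_F\le e\|H_j\|_F$.

The matrix $g(s)^{-1}Hg(s)=g^{-1}Hg$ does not depend on $s$. Put $\varphi(s)=F_P(S(s))$. For $P\in\mathcal G$, Eqs. (5) and (6) therefore give

$$
\varphi''(s)\ge c\,\varphi''(1),\qquad \varphi''(s)\ge c|H|_\kappa^2 . \tag{23}
$$

In particular, $F_P$ has a unique minimizer $\hat S(P)$ in $\mathcal B$.

**Dependence on the data.** Take $P,P'\in\mathcal G$ and $S=\hat S(P)$, $S'=\hat S(P')$. Put $\phi(s)=F_{P'}(S(s))$. Minimality gives $\varphi'(0)\ge0$ and $\phi'(1)\le0$. Hence

$$
c\,\varphi''(1)\le\varphi'(1)-\varphi'(0)\le\varphi'(1)-\phi'(1)=\operatorname{tr}H\big(\overline{P^{g(1)}}-\overline{P'^{g(1)}}\big). \tag{24}
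$$

Consider any two projections $\Pi,\Pi'$ of equal rank, with difference $E$. The blocks $\Pi E\Pi$ and $(1-\Pi)E(1-\Pi)$ are semidefinite, and each has trace norm $\|E\|_F^2/2$. Thus

$$
|\operatorname{tr}HE|\le2\|(1-\Pi)H\Pi\|_F\|E\|_F+\|H\|\,\|E\|_F^2 .
$$

Put $\sigma^2=n^{-1}\sum_i\|P_i-P_i'\|_F^2$. With Eq. (6) and the Cauchy–Schwarz inequality, (24) becomes

$$
\varphi''(1)\le C\big(\sigma\sqrt{\varphi''(1)}+\sigma^2\big).
$$

So $\varphi''(1)\le C\sigma^2$, and by (23), $|H|_\kappa\le C\sigma$. Consequently the map $P\mapsto\hat S_j(P)$ is $C/\sqrt{n\kappa_j}$-Lipschitz on $\mathcal G$, in Frobenius norm.

**Invariance.** The event $\mathcal G$ and the law of $P$ are invariant under $O(K)\times O(N)$, and $\hat S$ is equivariant. Hence $\mathbb E[\hat S_j|\mathcal G]=s_j1$ for some number $s_j\in[e^{-1},e]$.

For a unit vector $y$, extend $y^T\hat S_jy$ from $\mathcal G$ to all $P$ with the same Lipschitz constant, and apply Eq. (17). Since $\mathbb P(\mathcal G)\ge1/2$, the variable $y^T\hat S_jy$ is, conditionally on $\mathcal G$, sub-Gaussian on the scale $(nD\kappa_j)^{-1/2}$. Its conditional mean is $s_j$. A net of $9^{d_j}$ vectors now shows that

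$$
P\in\mathcal G,\qquad\|\hat S_j-s_j\|\le C\epsilon_j\quad(j=1,2),\qquad\|\overline{P_{11}}-\lambda_1\|\le C\kappa_1\epsilon_1 \tag{25}
$$

hold with probability at least $1-Ce^{-t}$. The last bound is Eq. (20). Because $\det\hat S_2=1$, we also have $|s_2-1|\le C\epsilon_2$.

**The overall scale.** It remains to bound $x=\log s_1\in[-1,1]$. On the event (25), there is a $\zeta=C\epsilon_2$ with

$$
e^{x-\zeta}\le\hat S_1\le e^{x+\zeta},\qquad e^{-\zeta}\le\hat S_2\le e^{\zeta}.
$$

Define

$$
h(y)=\frac d{dy}F(e^y1_K\oplus1_N)=\frac1n\sum_i\operatorname{tr}(1+e^{-y}Z_iZ_i^T)^{-1}-K\lambda_1 .
$$

By (25), $|h(0)|\le CK\kappa_1\epsilon_1$. By (23), $h'\ge cK\kappa_1$ on $[-1,1]$.

If $x>2\zeta$, we can shrink $\hat S_1$ by a scalar factor without leaving $\mathcal B$. Minimality and operator monotonicity of the inverse then give

$$
0\ge\frac1n\sum_i\operatorname{tr}\hat S_1(\hat S_1+Z_i\hat S_2Z_i^T)^{-1}-K\lambda_1\ge h(x-2\zeta).
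$$

Hence $x\le2\zeta+C\epsilon_1$. The case $x<-2\zeta$ is symmetric. We conclude that $\|\hat S-1\|\le C\epsilon_2$.

For large $C_0$, the point $\hat S$ is therefore interior to $\mathcal B$ within the slice $\det S_2=1$. It is a critical point and thus a global minimum of $F$. It is unique by (23).

**An inexact tail exponent.** Suppose that the likelihood is formed with $\nu'>0$, where $|\nu'-\nu|\le\sqrt{(K+t)/n}$. On the slice $\det S_2=1$, this only replaces $\lambda_1$ in Eq. (4) by $\lambda_1'=1-N/(D+\nu'-\nu)$. Since $|\nu'-\nu|\le D/2$, we have

$$
|\lambda_1'-\lambda_1|\le2\kappa_1|\nu'-\nu|/m .
$$

Join $\hat S$ to the new minimizer in $\mathcal B$. The argument of (24) gives $c|H|_\kappa^2\le|\lambda_1'-\lambda_1|\,|\operatorname{tr}H_1|$, and hence

$$
|H|_\kappa\le C\sqrt{K\kappa_1}\,\frac{|\nu'-\nu|}m .
$$

As $K\le2m$ and $K\kappa_1/\kappa_2=N_*\le m$, both $\|H_1\|_F$ and $\|H_2\|_F$ are at most $C|\nu'-\nu|/\sqrt m\le C\epsilon_1$. All conclusions thus persist, simultaneously for all such $\nu'$.

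### 5.4. Lower Bound

Fix $j\in\{1,2\}$ and $0<\epsilon\le1$. For a unit vector $y$ in the $j$-th summand of $\mathbb R^K\oplus\mathbb R^N$, take $H=yy^T$ and $S_y=e^{\epsilon H}$. With $p=y^TP_1y$,

$$
\mathbb EQ_P(H)=\mathbb E\,p(1-p)\le\lambda_j(1-\lambda_j)\le\kappa_j .
$$

By Eqs. (5) and (19), $\mathbb EF(e^{sH})$ has derivative zero at $s=0$. By Eq. (6), its second derivative is at most $C\kappa_j$ for $|s|\le1$. After a change of bases, the Kullback–Leibler divergence of the sample law at $S_y$ from that at $S=1$ is therefore

$$
\frac{nD}2\,\mathbb E\big[F(e^{-\epsilon H})-F(1)\big]\le CnD\kappa_j\epsilon^2 .
$$

There are at least $\max\{2,e^{cd_j}\}$ unit vectors whose mutual scalar products are at most $1/2$ in modulus. Evaluating Rayleigh quotients at these vectors shows that the $j$-th blocks of the matrices $S_y$ and of $1$ have mutual $\rho$-distances at least $c\epsilon$.

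Take $\epsilon=c\min\{1,\sqrt{d_j/(nD\kappa_j)}\}$. The divergences are then a small multiple of the logarithm of the number of hypotheses. By the Fano-type bound [21, Theorem 2.5], every estimator errs by at least $c\epsilon$ with probability at least $1/2$ under one of them. The constants in this subsection are absolute.

### 5.5. Results

**Theorem 3.** *Let $N_*=mN/(m+N)$ with $m=\nu+K-1$, and let $\Sigma$ and $\Xi$ be arbitrary positive definite matrices.*

*(a) For every $\nu_0>0$ there is a constant $C$ with the following property. If $\nu\ge\nu_0$, $t\ge1$ and $nK\ge C(N+t)$, then with probability at least $1-Ce^{-t}$ the maximum likelihood estimate exists, is unique, and satisfies*

$$
\rho(\hat\Sigma,\Sigma)\le C\sqrt{\frac{K+t}{nN_*}},\qquad\rho(\hat\Xi,\Xi)\le C\sqrt{\frac{N+t}{nK}},
$$

$$
\big\|(\Xi\otimes\Sigma)^{-1/2}(\hat\Xi\otimes\hat\Sigma)(\Xi\otimes\Sigma)^{-1/2}-1\big\|\le C\sqrt{\frac{N+t}{nK}} .
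$$

*(b) If $\nu$ is unknown and lies in a fixed compact interval $I\subset(0,\infty)$, the same conclusions hold for the likelihood formed with $\hat\nu$ of Theorem 1, computed from the same data. The constant then depends on $I$, and the failure probability increases by at most $C/((K+t)\log K)$.*

*(c) There is an absolute $c>0$ such that, for all $n\ge1$ and $\nu>0$, every estimator has, with probability at least $1/2$ at some parameter value,*

$$
\rho(\tilde\Sigma,\Sigma)\ge c\min\Big\{1,\sqrt{\frac K{nN_*}}\Big\},
$$

*even if $\Xi$ and $\nu$ are known. Likewise, $\rho(\tilde\Xi,\Xi)\ge c\min\{1,\sqrt{N/(nK)}\}$ with probability at least $1/2$ at some parameter value, even if $\Sigma$ and $\nu$ are known.*

Parts (a) and (c) were proved in Secs. 5.3 and 5.4. Part (b) follows from the last step of Sec. 5.3, Theorem 1 and Chebyshev's inequality.

In the Gaussian limit, $N_*$ tends to $N$, and the rates agree with those of Refs. [9, 10]. For heavy tails there is a new effect. Since $N_*\le K+\nu-1$, time series much longer than $K+\nu$ do not improve the rate for $\Sigma$. If $\nu_0\le\nu\le K$, that rate is $n^{-1/2}$ for every $N\ge K$.

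This rate is reached once $n$ exceeds a constant that does not depend on the dimensions. It suffices to apply part (a) to the first $K$ columns, which follow the distribution (1) with the same $\Sigma$ and $\nu$.

## 6. Conclusions

The parameters of the doubly correlated algebraic Wishart model can be determined without using its moments and from far fewer data than the moments require. For exponents in a fixed compact interval, the tail exponent is inaccessible from one data matrix and is estimated from two with asymptotically optimal variance. Heavy tails do not change the sample size at which maximum likelihood becomes well posed. For $\nu$ bounded away from zero and $n$ above a constant multiple of $N/K$, they change the optimal accuracy only by replacing $N$ with $N_*$ in the error of $\Sigma$. For square data matrices, a number of samples independent of the dimension therefore suffices for a small relative error in both scale matrices.

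We have not optimized the constant in the condition $n\ge CN/K$, and we give no error bound between the exact threshold of Theorem 2 and this range. Theorem 1 does not cover exponents that grow with the dimension. All results assume independent data matrices, and it would be useful to relax this assumption for applications to consecutive epochs.

## Appendix. Two Norm Estimates

Let $V_1,\dots,V_n$ be independent, uniformly distributed $K\times N$ matrices with orthonormal rows. Let $C_1,\dots,C_n$ be fixed $K\times K$ matrices, and assume $nK\ge N$. With suprema over traceless $N\times N$ matrices $B$ with $\|B\|_F=1$, we prove

$$
\mathbb E\sup_B\Big\|\sum_iC_iV_iBV_i^TC_i^T\Big\|_F\le C\Big(\sum_i\|C_i\|^4\Big)^{1/2}, \tag{A.1}
$$

$$
\mathbb E\sup_B\Big(\frac1n\sum_i\|V_iBV_i^T\|_F^2\Big)^{1/2}\le C\Big(\frac{K^2}{N^2}+\sqrt{\frac K{nN}}\Big)^{1/2}. \tag{A.2}
$$

**Passage to Gaussian matrices.** Write a standard Gaussian $N\times N$ matrix as $G=\Gamma O$, where $\Gamma=(GG^T)^{1/2}$ is independent of the Haar orthogonal matrix $O$. By invariance, $\mathbb E\,\Gamma B\Gamma=\gamma_\pm B$ for traceless symmetric and for antisymmetric $B$, respectively, where $\gamma_\pm=\mathbb E(\Gamma_{11}\Gamma_{22}\pm\Gamma_{12}^2)$. The number $\gamma_-$ is the mean product of two distinct eigenvalues of $\Gamma$. The inequalities of Maclaurin and Jensen give

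$$
\gamma_+\ge\gamma_-\ge\mathbb E\,{\det}^{2/N}\Gamma\ge\exp\Big(\frac1N\sum_{j=1}^N\mathbb E\log\chi_j^2\Big)\ge cN .
$$

Split $B$ into its symmetric and antisymmetric parts. For each part, $OBO^T=\gamma_\pm^{-1}\mathbb E[GBG^T|O]$. By Jensen's inequality, we may thus replace $V_iBV_i^T$ on the left of (A.1) and (A.2) by $(C/N)\,G_iBG_i^T$, where the $G_i$ are now standard Gaussian $K\times N$ matrices.

Since $B$ is traceless, $\mathbb E\,G_iBG_i^T=0$. We may therefore subtract an independent copy $G_i'BG_i'^T$, which can only increase the expectation. The rotation $(G_i,G_i')\mapsto(G_i+G_i',G_i-G_i')/\sqrt2$ turns the difference into $G_iBG_i'^T+G_i'BG_i^T$. It remains to bound

$$
\frac1N\,\mathbb E\Big\|\sum_iC_iG_i\otimes C_iG_i'\Big\|\qquad\text{and}\qquad\frac1{N\sqrt n}\,\mathbb E\Big\|\sum_iG_i^TG_i\otimes G_i'^TG_i'\Big\|^{1/2}. \tag{A.3}
$$

We use the standard fact [25] that, for $r\ge N$, the singular values of an $r\times N$ standard Gaussian matrix lie within $\sqrt N+x$ of $\sqrt r$ with probability at least $1-2e^{-x^2/2}$.

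**Proof of (A.1).** The first expression in (A.3) is convex in each occurrence of each $C_i$ separately. Every contraction is a convex combination of orthogonal matrices, and these can be absorbed in $G_i$ or $G_i'$. It therefore suffices to treat $\mathcal X=\sum_ic_iG_i\otimes G_i'$ with $c_i=\|C_i\|^2$.

Expand $\mathbb E\operatorname{tr}(\mathcal X\mathcal X^T)^p$ into words in the $G_i$. Each term is a product of coefficients $c_i$ times the square of the expected trace of a word. This expected trace is nonnegative by Wick's theorem, and at most $\mathbb E\operatorname{tr}(GG^T)^p$ by Hölder's inequality. We bound one of the two factors in this way and resum the other, using that $\sum_ic_iG_i$ is distributed as $(\sum_ic_i^2)^{1/2}G$. This gives

$$
\mathbb E\operatorname{tr}(\mathcal X\mathcal X^T)^p\le\Big(\sum_ic_i^2\Big)^p\big(\mathbb E\operatorname{tr}(GG^T)^p\big)^2 .
$$

For $p=N$ we have $\mathbb E\operatorname{tr}(GG^T)^p\le(CN)^p$. Hence $\mathbb E\|\mathcal X\|\le CN(\sum_ic_i^2)^{1/2}$, which proves (A.1).

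**Proof of (A.2).** Put $Y_i=G_i^TG_i-K1_N$. The operator in the second expression of (A.3) equals

$$
nK^2+K\sum_i\big(Y_i\otimes1+1\otimes Y_i'\big)+\sum_iY_i\otimes Y_i' .
$$

The expected trace of a word in the $Y_i$ is again nonnegative, since it counts Wick pairings without contractions inside a factor. The same argument therefore gives

$$
\mathbb E\operatorname{tr}\Big(\sum_iY_i\otimes Y_i'\Big)^{2p}\le\mathbb E\operatorname{tr}Y_1^{2p}\cdot\mathbb E\operatorname{tr}\Big(\sum_iY_i\Big)^{2p}.
$$

Take $p=N$. By the singular value bound and $nK\ge N$, the two factors on the right are at most $(CN)^{2p}$ and $(C\sqrt{nKN})^{2p}$. The operator thus has expected norm at most $nK^2+CN\sqrt{nKN}$. Inserting this in (A.3) proves (A.2).

## References

[1] T. Guhr and A. Schell, Matrix moments in a real, doubly correlated algebraic generalization of the Wishart model, arXiv:2011.07573.

[2] T. Guhr and A. Schell, Exact multivariate amplitude distributions for non-stationary Gaussian or algebraic fluctuations of covariances or correlations, arXiv:2011.07570.

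[3] P. J. Forrester and M. Krishnapur, J. Phys. A **42** (2009) 385204.

[4] T. Wirtz, D. Waltner, M. Kieburg and S. Kumar, The correlated Jacobi and the correlated Cauchy–Lorentz ensembles, arXiv:1505.00675.

[5] J. M. Dickey, Ann. Math. Statist. **38** (1967) 511.

[6] A. K. Gupta and D. K. Nagar, *Matrix Variate Distributions*, Chapman & Hall/CRC, 2000.

[7] M. Drton, S. Kuriki and P. Hoff, Ann. Statist. **49** (2021) 2721.

[8] H. Derksen and V. Makam, SIAM J. Appl. Algebra Geom. **5** (2021) 338, arXiv:2007.10206.

[9] C. Franks, R. Oliveira, A. Ramachandran and M. Walter, Ann. Statist. **54** (2026) 93.

[10] H. He and G. Cheng, Tensor-normal maximum likelihood estimation at the operator-norm sample threshold, arXiv:2608.10488.

[11] G. Z. Thompson, R. Maitra, W. Q. Meeker and A. F. Bastawros, J. Comput. Graph. Statist. **29** (2020) 668.

[12] C. Ciobotaru and C. Mazza, Geometrical and statistical properties of M-estimates of scatter on Grassmann manifolds, arXiv:1812.11605.

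[13] P. Ševera, The geometry of the maximum likelihood of Cauchy-like distributions, arXiv:2311.07165.

[14] J. T. Kent and D. E. Tyler, Ann. Statist. **19** (1991) 2102.

[15] I. Soloveychik and D. Trushin, Gaussian and robust Kronecker product covariance estimation: existence and uniqueness, arXiv:1512.00336.

[16] I. Ayadi, F. Bouchard and F. Pascal, Covariance maximum likelihood estimation for matrix-variate $t$-distributions: a unified treatment across sample regimes, arXiv:2612.09275.

[17] I. Ayadi, F. Bouchard and F. Pascal, Impact of the shape parameter on the maximum likelihood estimator of the covariance matrix for the $t$-distributions, arXiv:2612.13076.

[18] A. Wiesel, IEEE Trans. Signal Process. **60** (2012) 6182.

[19] G. Pisier, Grothendieck's theorem, past and present, Bull. Amer. Math. Soc. **49** (2012) 237.

[20] A. Borodin and G. Olshanski, Commun. Math. Phys. **223** (2001) 87.

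[21] A. B. Tsybakov, *Introduction to Nonparametric Estimation*, Springer, 2009.

[22] A. L. T. Paterson, *Amenability*, American Mathematical Society, 1988.

[23] M. Ledoux, *The Concentration of Measure Phenomenon*, American Mathematical Society, 2001.

[24] G. Bailly, R. E. Gaunt, F. Ouimet, D. Richards and R. von Sachs, Stein's method for the Wishart distribution, arXiv:2606.04859.

[25] K. R. Davidson and S. J. Szarek, in *Handbook of the Geometry of Banach Spaces*, vol. 1, North-Holland, 2001, p. 317.
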